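# Universal Portfolios with Transaction Costs in Predictable and Drifting Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The known fast dynamic regret rates for online portfolio selection assume that rebalancing is free. Under proportional fees, the best position today depends on how long today's opportunity will last, so the learner must plan in a market whose dynamics it does not know. We determine the minimax regret of this problem, up to logarithmic factors, against the best of *all* non-anticipating strategies that know the law of the market. Suppose that $d$ assets are traded, that an observed signal takes $S$ values, and that the joint law of the next returns, fees and signal, given the current signal, drifts along a path of Jensen–Shannon length $P_T$. The minimax regret is then
$$\widetilde\Theta\big(\min\{T,\ Sd+(Sd)^{2/3}T^{1/3}P_T^{2/3}\}\big),$$
the same as without fees. It is linear in $S$ when there is no drift, although the signal has $S^2$ unknown transition probabilities. We assume no mixing, no bound on the returns and no parametric model. The upper bound is a case of an oracle inequality that holds in every stochastic market and also gives nonparametric rates for continuous signals. One algorithm attains all these bounds. It plans by dynamic programming with a separate sample for each dyadic time scale.

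## 1 Introduction

In online portfolio selection (OPS), an investor repeatedly divides wealth among $d$ assets. Cover (1991) competes with the best constant rebalanced portfolio at regret $O(d\log T)$. Two extensions treat markets in which a constant portfolio is not the right target. If returns can be predicted from a signal with $S$ values, Cover and Ordentlich (1996) obtain regret $O(Sd\log T)$. If the best portfolio moves over time, Zhang, Wang, Zhao and Jamieson (2026) obtain dynamic regret $\widetilde O(d+dT^{1/3}P^{2/3})$, where $P$ is the Jensen–Shannon (JS) length of the comparator's path.

These benchmarks are appropriate because frictionless investment is myopic. The optimal strategy holds, in each round, the log-optimal portfolio for the conditional law of the next return. Zhang et al. use this sequence of portfolios to motivate dynamic regret.

With fees, that sequence is no longer optimal. The optimal strategy tolerates a suboptimal position inside a no-trade region (Davis and Norman, 1990), and its response to a signal depends on the signal's persistence (Gârleanu and Pedersen, 2013). We therefore compare the learner's final wealth $|a_T|$ with that of every non-anticipating strategy $u$ paying the same fees:
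$$\mathrm{Reg}_T=\sup_u\ \mathbb E\ln\frac{|u_T|}{|a_T|}.\tag{1}$$
The comparator may know the law of the market, and its path length is unrestricted. Only the market's complexity can enter the bound.

### 1.1 Related Work and Research Question

Regret bounds under fees have mostly concerned restricted comparators. These include constant rebalanced portfolios (Blum and Kalai, 1999), switching portfolios (Singer, 1997), no-trade intervals for two assets (Iyengar, 2005), and sequences of given experts (Liu and Hsieh, 2026). For Markov markets, Györfi and Vajda (2008) construct growth-optimal strategies when the law is known. Györfi and Walk (2012) attain the optimal growth rate asymptotically when it is unknown. A recent preprint (arXiv:2612.17402) studies regret against an informed trader in a different model, with additive gains, a bounded position and fees per unit traded. We know of no published finite-time rate for (1) in general predictable or drifting markets with fees.

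The frictionless methods do not carry over. Running one learner per signal value ignores the cost of moving between their portfolios. In fact, fees can force linear regret even when every return is announced one round ahead (Proposition 2), so the learner must learn something about the signal's dynamics. One could learn the entire law and bound regret by a KL divergence, as in Barron and Cover (1988). That route costs order $S^2\log T$ for the transition matrix alone, and gives nothing for unrestricted return distributions. This leaves the following question.

> *Do transaction costs make a predictable, drifting market harder to learn?*

**Table 1.** Regret (1) under proportional fees, with logarithmic factors omitted and all bounds capped at $T$. The quantities $P_{T,q}$ and $\mathcal E_T$ are defined in (2).

| Market | Upper bound | Lower bound |
|---|---|---|
| Markov, $S$ signal values | $Sd$ | matching |
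| Drifting Markov, $q\in[0,1]$ | $Sd+(Sd)^{\frac2{q+2}}T^{\frac q{q+2}}P_{T,q}^{\frac2{q+2}}$ | matching |
| Arbitrary | previous row plus $\mathcal E_T$ | matching |
| Markov, $\beta$-Hölder in a signal from $[0,1]^p$ | $d+d^{\frac{2\beta}{p+2\beta}}T^{\frac p{p+2\beta}}$ | not treated |

### 1.2 Our Results

Up to logarithmic factors, the answer is no, provided that the signal's dynamics are counted as part of the market.

- **Predictability.** In a Markov market with $S$ signal values, the minimax regret is $\widetilde\Theta(Sd)$ for $T\ge Sd$. The chain may be slowly mixing, periodic or reducible, and the fees may be random. The learner thus approaches the optimal growth rate long before it could estimate the transition matrix.

- **Drift.** We apply the JS$^q$-path length of Zhang et al. to the market's transition kernels and determine the minimax rate in $S$, $d$, $T$ and the path length, for every $q\in[0,1]$.

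- **Arbitrary markets.** For any market and any sequence of reference kernels, the same algorithm pays only the KL divergence between the two in addition. It needs neither the kernels nor $q$ as input.

The main tool is a divergence between value functions in which the statistical errors of dynamic programming add up at the fast rate $d/n$, for $n$ samples. This divergence controls errors in the wrong direction for planning, and reversing it loses a small factor. A dyadic arrangement of the computation makes this loss compound only $O(\log T)$ times.

**Organization.** Section 2 gives the model and further related work. Section 3 contains the lower bounds, the algorithm, its guarantee and a proof sketch. Section 4 concludes, and the appendices contain the complete proofs.

## 2 Problem Setup and Related Work

### 2.1 Notation and Setup

Let $d,T\ge2$, $S\ge1$ and $L=\ln(SdT)$. We write $\Delta_d$ for the simplex, $\mathcal H=\mathbb R_+^d\setminus\{0\}$, $|a|=\sum_ia_i$, and $\odot$ for the coordinatewise product. Vector inequalities are coordinatewise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise, and a tilde hides powers of $L$.

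A *market* is any law of outcomes $\omega_1,\dots,\omega_T$ in a standard Borel space. Through known measurable maps, an outcome $\omega$ determines a return vector $x_\omega\in\mathcal H$, a fee matrix $\Lambda_\omega\in[1/2,1]^{d\times d}$ with unit diagonal, and a signal $s_\omega\in[S]$. Their values in round $t$ are $x_t,\Lambda_t,s_t$, and $s_0$ is given. Let $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$, and let $\mu_t$ be the conditional law of $\omega_t$ given $\mathcal F_{t-1}$.

As in Kabanov (1999), moving one unit of value from asset $i$ to asset $j$ delivers $\Lambda_{ij}$ units. From holdings $h$ one can therefore reach
$$A_\Lambda(h)=\Big\{\big(\textstyle\sum_ih_i\Pi_{ij}\Lambda_{ij}\big)_{j\in[d]}:\ \Pi\text{ row-stochastic}\Big\}.$$
A *strategy* chooses $a_0\in\Delta_d$. In round $t$ it chooses an $\mathcal F_t$-measurable matrix $\Pi_t$, which produces holdings $a_t\in A_{\Lambda_t}(a_{t-1}\odot x_t)$. The supremum in (1) is over all strategies with $|u_T|>0$ almost surely.

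A *kernel* $K$ assigns a law $K(s)$ on outcomes to each $s\in[S]$. For a deterministic sequence of kernels $K_1,\dots,K_T$, put $J_t=\max_s\mathrm{JS}(K_t(s),K_{t-1}(s))$, where
$$\mathrm{JS}(\nu,\nu')^2=\tfrac12\mathrm{KL}\big(\nu\,\big\|\,\tfrac{\nu+\nu'}2\big)+\tfrac12\mathrm{KL}\big(\nu'\,\big\|\,\tfrac{\nu+\nu'}2\big).$$
With $0^0=0$, the *path length* and the *misfit* of the sequence are
$$P_{T,q}=\sum_{t=2}^TJ_t^q,\qquad \mathcal E_T=\mathbb E\sum_{t=1}^T\mathrm{KL}\big(\mu_t\,\|\,K_t(s_{t-1})\big).\tag{2}$$
We write $P_T=P_{T,1}$. A market is *drifting Markov* if $\mathcal E_T=0$ for some sequence of kernels, and *Markov* if that sequence can be taken constant.

### 2.2 Related Work

**Non-stationary learning with curved losses.** The rate $T^{1/3}P^{2/3}$ for exp-concave losses is due to Baby and Wang (2021). Recent work gives simpler reductions and the optimal dependence on dimension under bounded gradients (Wang, Yang et al., 2026; Wang, Zhao and Zhou, 2026; Li et al., 2026). Huang and Wang (2023) treat drifting distributions by cutting time into nearly stationary pieces. In these problems a decision does not change the cost of later decisions.

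**Learning to plan.** An empirical value function depends on the sample that is used to average it. In tabular decision processes, this dependence is handled by comparison with the true value function (Azar et al., 2013) and by leave-one-out constructions (Agarwal et al., 2020). Our state includes a continuum of holdings, all driven by the same sample. Our union bound over sample sizes adapts the "profiles" of Z. Zhang et al. (2024). Neu and Gómez (2017) obtain polylogarithmic regret in a different curved control problem, linearly solvable decision processes with known dynamics.

## 3 Minimax Regret under Transaction Costs

### 3.1 Lower Bounds

**Theorem 1.** *Fix a fee matrix, $q\in[0,1]$ and $B,C\ge0$. For every learner there are a market with this fee matrix and kernels with $P_{T,q}\le C$ and $\mathcal E_T\le B$ such that*
$$\mathrm{Reg}_T\ge\Omega\Big(\min\Big\{T,\ Sd+(Sd)^{\frac2{q+2}}T^{\frac q{q+2}}C^{\frac2{q+2}}+B\Big\}\Big).$$

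The proof uses horse races, where fees cancel from the wealth ratio (compare Iyengar and Cover, 2000). Its block construction follows that of Zhang et al. for $S=q=1$. The theorem includes the case of no fees.

Our kernels describe the next signal as well as the next return. The following example shows why this is needed.

**Proposition 2.** *There is a family of markets with $d=S=2$ in which $x_t$ is a fixed, known function of $s_{t-1}$, and on which every learner has worst-case regret $\Omega(T)$ as $T\to\infty$ through multiples of four. Without fees, one learner has regret zero on the whole family.*

Both results are proved in Appendix B.

### 3.2 Proposed Method

We first remove very small returns. Put $\kappa=2dT$ and
$$y_{\omega,i}=\max\{x_{\omega,i}/\|x_\omega\|_\infty,\ 2/\kappa\},\qquad \mathcal A_\omega(a)=A_{\Lambda_\omega}(a\odot y_\omega).$$
The *floored market* has dynamics $a_t\in\mathcal A_{\omega_t}(a_{t-1})$. Lemma 8 converts a strategy for it into one for the original market, at a cost of $6$ in regret.

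For functions $F(a)$ and $\Phi(s,a)$, define the trading and Bellman operators
$$(\mathsf M_\omega F)(a)=\max_{b\in\mathcal A_\omega(a)}F(b),\qquad(\mathsf B_K\Phi)(s,\cdot)=\mathbb E_{\omega\sim K(s)}\,\mathsf M_\omega[\Phi(s_\omega,\cdot)].$$
Let $k=\lceil\log_2T\rceil$, and let $m(t)$ be the largest power of two dividing $t$. Given kernels $\hat K_0,\dots,\hat K_{k-1}$, the *dyadic plan* is
$$\Phi_{2^k}(s,a)=\ln|a|,\qquad\Phi_t=\big(\mathsf B_{\hat K_j}\big)^{2^j}\Phi_{t+2^j}\quad\text{for }0<t<2^k,\ m(t)=2^j.\tag{3}$$
Since $2^{j+1}$ divides $t+2^j$, the function $\Phi_{t+2^j}$ depends only on kernels of index greater than $j$.

> **Algorithm 1: Dyadic Planning Portfolio** (in the floored market)
>
> Start a base learner $\mathcal B_0$ with holdings $\mathbf 1/d$. Each base learner owns piles $(s,j)$, for $s\in[S]$ and $0\le j<k$, which are empty when it starts.
>
> For $t=1,\dots,T$, observe $\omega_t$. Each existing base learner then does the following.
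>
> 1. Add $\omega_t$ to one of the piles $(s_{t-1},0),\dots,(s_{t-1},k-1)$, using them in cyclic order.
> 2. For each $s$, let $n(s)$ be the largest number in $\{0,1,2,4,\dots\}$ such that all $k$ piles of $s$ hold at least $n(s)$ outcomes. Let $\hat K_j(s)$ be the empirical law of the first $n(s)$ outcomes in pile $(s,j)$, or a fixed point mass if $n(s)=0$.
> 3. Form the plan (3). Replace the holdings $b$ by the lexicographically first maximizer of $\Phi_t(s_t,\cdot)$ on $\mathcal A_{\omega_t}(b)$.
> 4. Hand a fraction $1/T$ of the holdings to the new base learner $\mathcal B_t$.
>
> The algorithm's holdings $a_t$ are the sum of the holdings of all base learners.

Step 4 is a fixed-share update (Herbster and Warmuth, 1998; Singer, 1997; Hazan and Seshadhri, 2009). It moves no value between assets and incurs no fee.

**Theorem 3.** *Algorithm 1, converted by Lemma 8, satisfies the following for every market, every sequence of kernels and every $q\in[0,1]$:*
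$$\mathrm{Reg}_T\le O\Big(L^8\Big(Sd+(Sd)^{\frac2{q+2}}T^{\frac q{q+2}}P_{T,q}^{\frac2{q+2}}+\mathcal E_T\Big)\Big).$$
*It also satisfies $\mathrm{Reg}_T\le O(TL)$.*

This matches Theorem 1 up to logarithmic factors. Taking $q=1$ gives the rate in the abstract, and $q=0$ charges $\widetilde O(Sd)$ for each change of kernel. If $K_t(s)$ is the law of $\omega_t$ given $s_{t-1}=s$, then $\mathcal E_T=\sum_tI(\omega_t;\omega_1,\dots,\omega_{t-1}\mid s_{t-1})$, the predictive information that the signal omits.

Theorem 3 follows from a guarantee on every interval. For a comparator $u$ in the floored market, put $Z_t=\ln(|u_t|/|a_t|)$.

**Proposition 4.** *For all $0\le t_0<t_1\le T$ and every kernel $K$,*
$$\mathbb E[Z_{t_1}-Z_{t_0}]\le O\Big(SdL^8+L^6\,\mathbb E\sum_{t_0<t\le t_1}\mathrm{KL}\big(\mu_t\,\|\,K(s_{t-1})\big)\Big).$$

**Continuous signals.** The misfit term allows a continuous signal to be quantized.

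**Corollary 5.** *Fix $p$. Suppose that $\omega_t$ includes a variable $z_t\in[0,1]^p$, that $z_0$ is given, and that $\mu_t=\nu_{z_{t-1}}$, where $\mathrm{KL}(\nu_z\|\nu_{z'})\le M\|z-z'\|_\infty^{2\beta}$ for some $M,\beta>0$. A learner that knows neither $M$ nor $\beta$ attains, with a constant depending on $p$,*
$$\mathrm{Reg}_T\le\widetilde O\Big(d+d^{\frac{2\beta}{p+2\beta}}(MT)^{\frac p{p+2\beta}}\Big).$$

The exponent involves only the dimension of the current signal. The laws $\nu_z$ need no smoothness as distributions of the next return or signal.

### 3.3 Proof Sketch of Theorem 3

All value functions in the floored market belong to the class $\mathcal V$ of concave, nondecreasing functions $F:\mathcal H\to\mathbb R$ such that
$$F(ra)=F(a)+\ln r,\qquad F(a+b)\le F(a)+\ln(1+\kappa|b|/|a|)\qquad(r>0,\ b\ge0).\tag{4}$$
Let $F'(a;b)=\lim_{r\downarrow0}(F(a+rb)-F(a))/r$. This is the value of $b$ at the marginal prices of $F$ at $a$, which play the role of shadow prices (Cvitanić and Karatzas, 1996). Define
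$$\mathsf D(G\|F)=\sup_{a,b\in\mathcal H}\big\{G(b)-G(a)-\ln F'(a;b)\big\}.$$
It measures how much an investor with utility $G$ could gain by trading without fees at the prices of $F$.

**Lemma 6.** *Let $(F_\omega)$ and $(G_\omega)$ be measurable families in $\mathcal V$, uniformly bounded on $\Delta_d$. For laws $\nu$ and $\mu$, put $F=\mathbb E_\nu F_\omega$ and $G=\mathbb E_\mu G_\omega$.*

*(a) For every $\omega$, $\mathsf D(\mathsf M_\omega G_\omega\|\mathsf M_\omega F_\omega)\le\mathsf D(G_\omega\|F_\omega)$.*

*(b) $\mathsf D(G\|F)\le\mathbb E_\mu\mathsf D(G_\omega\|F_\omega)+\mathrm{KL}(\mu\|\nu)$.*

*(c) There is a list $\Gamma$ of at most $\kappa^{4d}$ positive functions with $\nu$-mean one, depending only on $\nu$ and $(F_\omega)$, such that*
$$\mathsf D(G\|F)\le\mathbb E_\mu\mathsf D(G_\omega\|F_\omega)+\max_{g\in\Gamma}\mathbb E_\mu\ln g+1/T.$$

If $\mu$ is the empirical law of $n$ draws from $\nu$, Markov's inequality bounds the maximum in (c) by $\widetilde O(d/n)$. The functions in $\Gamma$ do not depend on $G$, so one sample can be reused through many Bellman steps.

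The learner, however, trades at its own prices. To convert near-optimality for an estimate $\hat G$ into near-optimality for the true function $G$, we use the next lemma. Its proof uses an approximate monotonicity of derivatives, as in the enlargements of Burachik et al. (1997).

**Lemma 7.** *Let $F,G,\hat G\in\mathcal V$, $\epsilon=\mathsf D(G\|F)+\mathsf D(\hat G\|F)$ and $\eta\in(0,1/2]$. For all $a,b\in\mathcal H$,*
$$G(b)-G(a)\le\frac{\hat G(\eta a+(1-\eta)b)-\hat G(a)}{1-\eta}+\frac{6\epsilon\ln\kappa}\eta+\frac1T.$$

We apply this at the midpoint of each dyadic interval, with $a$ the learner's holdings and $b$ the optimal holdings. Their mixture is attainable by splitting capital. The first term is therefore at most $(1-\eta)^{-1}$ times the learner's loss on the left half. With $\eta=1/(k+1)$, these factors multiply to at most $e$. At each scale the errors $\epsilon$ come from disjoint time intervals, so each round is charged only $k$ times.

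Finally, we show that a visit to signal $s$ costs about $w(s)/n(s)$, for weights with $\mathbb E\sum_sw(s)=\widetilde O(Sd+\text{misfit})$. Summing over visits gives Proposition 4. A partition of time into nearly stationary intervals then gives Theorem 3.

**Remark (comparison with Zhang et al.).** Their bounds hold for individual sequences, without fees, against comparators of short path length. Ours hold in expectation, with fees, against all strategies. Neither statement contains the other. For horse races with independent rounds, no fees and $S=1$, the kernel $K_t$ is the log-optimal portfolio, and the two path lengths coincide.

## 4 Conclusion

Fees turn portfolio selection into a planning problem, but they change the minimax regret in predictable and drifting markets by at most logarithmic factors. We have not optimized the power of the logarithm. Algorithm 1 solves dynamic programs over $d$-dimensional holdings, and we make no claim of computational efficiency. Sharp logarithmic factors for drifting Markov markets, and efficient versions under additional structure, remain open.

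## Appendix A. Properties of the Floored Market and Its Value Functions

We use the Donsker–Varadhan inequality in the form
$$\mathbb E_\mu\ln g\le\ln\mathbb E_\nu g+\mathrm{KL}(\mu\|\nu)\qquad\text{for bounded }g\ge0.\tag{DV}$$
Every extremum below is that of a jointly Borel, suitably semicontinuous function over a compact set. Its value is therefore measurable, and it has a measurable optimizer (Brown and Purves, 1973). We always use such optimizers.

Say that $h$ *affords* $c\ge0$ if some element of $A_\Lambda(h)$ dominates $c$. Since $A_\Lambda(h)=\sum_ih_i\,\mathrm{conv}\{\Lambda_{ij}e_j:j\in[d]\}$, the map $A_\Lambda$ is additive and positively homogeneous. Taking $\Pi_{ij}=c_j/|c|$ shows that $h$ affords every $c$ with $|c|\le|h|/2$. The compact sets $\mathcal A_\omega(a)$ thus have three properties.

- **(A1)** $\mathcal A_\omega(a+b)=\mathcal A_\omega(a)+\mathcal A_\omega(b)$, and $\mathcal A_\omega(ra)=r\mathcal A_\omega(a)$ for $r\ge0$.
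- **(A2)** Every $c\in\mathcal A_\omega(a)$ satisfies $|a|/\kappa\le|c|\le|a|$.
- **(A3)** Every $c\ge0$ with $|c|\le|a|/\kappa$ is dominated by an element of $\mathcal A_\omega(a)$.

By (A1), sums and mixtures of strategies are strategies.

**Lemma 8.** *A strategy $\hat a$ for the floored market can be converted, online, into a strategy for the original market whose regret is larger by at most $6$.*

*Proof.* Scaling $x_t$ does not change wealth ratios, so assume $\|x_t\|_\infty=1$. A comparator that uses the same matrices $\Pi_t$ in the floored market has at least the same holdings there. It thus suffices to achieve $|a_T|\ge e^{-6}|\hat a_T|$.

Put $\delta=2/\kappa=1/(dT)$ and $\rho_t=(1+4d\delta)^{-t-1}$. We maintain
$$a_t\ge\rho_t\big(\hat a_t+2\delta|\hat a_t|\mathbf 1\big),$$
starting from $a_0=(\hat a_0+2\delta\mathbf 1)/(1+2d\delta)$.

Flooring adds at most $\delta|\hat a_{t-1}|$ to the value of $\hat a_{t-1}\odot x_t$. Hence $\hat a_t=c_1+c_2$ with $c_1\in A_{\Lambda_t}(\hat a_{t-1}\odot x_t)$ and $|c_2|\le\delta|\hat a_{t-1}|$. Since $|x_t|\ge1$, the vector $2\delta|\hat a_{t-1}|x_t$ affords $c_2$. So $h=a_{t-1}\odot x_t$ affords $\rho_{t-1}\hat a_t$.

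In particular $|h|\ge\rho_{t-1}|\hat a_t|$, so $4d\delta h$ affords $2\delta\rho_{t-1}|\hat a_t|\mathbf 1$. Adding these two statements and dividing by $1+4d\delta$ restores the invariant. Finally, $\rho_T\ge e^{-4(T+1)/T}\ge e^{-6}$. ∎

**Lemma 9.** *The class $\mathcal V$ contains $\ln|\cdot|$ and is closed under averaging and under $\mathsf M_\omega$. Every $F\in\mathcal V$ is locally Lipschitz, is $\kappa$-Lipschitz on $\Delta_d$ in $\ell_1$, and satisfies*
$$\frac{|b|}{\kappa|a|}\le e^{F(b)-F(a)}\le F'(a;b)\le\frac{\kappa|b|}{|a|}.\tag{5}$$
*Consequently $\mathsf D(F\|F)=0$ and $0\le\mathsf D(G\|F)\le2\ln\kappa$ for $F,G\in\mathcal V$.*

*Proof.* Monotonicity and (4) give $F(a')\le F(a+(a'-a)_+)\le F(a)+\kappa\|a'-a\|_1/|a|$. This proves the Lipschitz claims. The claims about $\ln|\cdot|$ and averaging are immediate.

By (A1), $\mathsf M_\omega F$ is concave, nondecreasing and satisfies the first part of (4). For the second part, write $c\in\mathcal A_\omega(a+b)$ as $c_1+c_2$ with $c_1\in\mathcal A_\omega(a)$ and $|c_2|\le|b|$. By (A3), $c_2$ is dominated by an element of $\mathcal A_\omega(\kappa|b|a/|a|)$. So $c$ is dominated by an element of $\mathcal A_\omega((1+\kappa|b|/|a|)a)$, as required.

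The last inequality in (5) follows from (4). For the middle one, let $\rho=e^{F(b)-F(a)}$, so that $F(b/\rho)=F(a)$. Concavity and homogeneity give $F(a+rb)\ge F(a)+\ln(1+r\rho)$, and we let $r\downarrow0$. The first inequality follows from the other two by exchanging $a$ and $b$. The claims about $\mathsf D$ follow from (5) and $F'(a;a)=1$. ∎

## Appendix B. Omitted Proofs for Section 3.1

### B.1 Proof of Theorem 1

Let $x_t=e_{i_t}$, and let the signal cycle through $[S]$. After the return of round $t$, all wealth is in asset $i_t$. Let $\pi_t$ be row $i_t$ of $\Pi_t$, and let $\pi_0=a_0$. The wealth before the last trade is
$$\prod_{t=1}^T\pi_{t-1}(i_t)\prod_{t=2}^T\Lambda_{i_{t-1}i_t}.$$
The second product is the same for all strategies. Let the comparator use the true conditional law $p_t$ of $i_t$ and skip the last trade. Then $\mathrm{Reg}_T\ge\sum_t\mathbb E\,\mathrm{KL}(p_t\|\pi_{t-1})$.

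**Hard instance.** Form $d'=\lfloor d/2\rfloor$ pairs of assets. Fix an integer $n\ge d$, put $\epsilon^2=d'/(4n)$, and cut time into blocks of $Sn$ rounds. Draw an independent uniform sign $\zeta$ for each block, signal value and pair. In each round a pair is chosen uniformly, and its first asset wins with probability $(1+\epsilon\zeta)/2$. Otherwise its second asset wins. For fixed signs, this defines kernels with $\mathcal E_T=0$.

Consider a sign $\zeta$ relevant to round $t$, and let $\bar\zeta=\mathbb E[\zeta\mid\mathcal F_{t-1}]$. Compare with the market in which $\zeta$ is replaced by $0$. At most $n$ earlier rounds are affected, and each contributes at most $\epsilon^2/d'$ to the KL divergence. Hence $I(\zeta;\mathcal F_{t-1})\le1/4$, and Pinsker's inequality gives $\mathbb E\bar\zeta^2\le1/2$.

Now apply the chain rule to $\mathrm{KL}(p_t\|\pi_{t-1})$, conditioning on the pair, and use Pinsker's inequality within each pair. Each pair contributes at least $\frac{\epsilon^2}{2d'}\mathbb E(\zeta-\bar\zeta)^2\ge\frac{\epsilon^2}{4d'}$ in expectation. Therefore some choice of signs has
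$$\mathrm{Reg}_T\ge T\epsilon^2/4=Td'/(16n).$$

**Path length.** The kernels change only between blocks. The inequality $\mathrm{JS}(p,p')^2\le\frac12\sum_i(p_i-p_i')^2/(p_i+p_i')$ gives $J_t\le\epsilon$. So $P_{T,q}\le\frac T{Sn}(d/n)^{q/2}$, and $P_{T,q}=0$ if $n\ge T/S$. Choose
$$n=\Big\lceil\max\Big\{d,\ \min\Big\{\frac TS,\ \Big(\frac{Td^{q/2}}{SC}\Big)^{\frac2{q+2}}\Big\}\Big\}\Big\rceil,$$
reading $1/0$ as $\infty$. Then $P_{T,q}\le C$, and we obtain the stated bound without the term $B$.

**Misfit.** Let the reference kernel choose fairly between two assets. In the true market, let the first $m=\min\{T,\lfloor B/\ln2\rfloor\}$ winners form a fixed string, and let the rest be fair. Then $P_{T,q}=0$ and $\mathcal E_T=m\ln2\le B$. Averaging over strings shows that one of them forces regret at least $m\ln2$. Taking the harder of the two instances proves the theorem. ∎

### B.2 Proof of Proposition 2

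Let $\Lambda_{12}=\Lambda_{21}=1/2$. The signal G announces the return $(1,2)$ and the signal B announces $(1,0)$. Without fees, holding the asset with the larger announced return is optimal.

In each block of four rounds, let the announcements be GBBB or GGGB, independently and with equal probability. Every block ends with all wealth in asset 1. An investor who knows the pattern can multiply wealth by $1$ under GBBB and by $\frac12\cdot8\cdot\frac12=2$ under GGGB.

In any block after the first, the learner spends some fraction $f$ on asset 2 before seeing the pattern. Buying later in the block gives no gain. Its multipliers are therefore at most $1-f/2$ and $1+f$, whose product is at most $9/8$. Its multiplier in the first block is at most $4$. The average regret is thus at least $\frac12(T/4-1)\ln\frac{16}9-\ln4$, and some fixed sequence of patterns attains this. ∎

## Appendix C. Omitted Proofs for Sections 3.2 and 3.3

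### C.1 Useful Lemmas

*Proof of Lemma 6.* (a) Let $a^*$ maximize $F_\omega$ on $\mathcal A_\omega(a)$, and let $b^*$ maximize $G_\omega$ on $\mathcal A_\omega(b)$. Then
$$\mathsf M_\omega G_\omega(b)-\mathsf M_\omega G_\omega(a)\le G_\omega(b^*)-G_\omega(a^*)\le\mathsf D(G_\omega\|F_\omega)+\ln F_\omega'(a^*;b^*).$$
By (A1), $F_\omega(a^*+rb^*)\le\mathsf M_\omega F_\omega(a+rb)$, with equality at $r=0$. Hence $F_\omega'(a^*;b^*)\le(\mathsf M_\omega F_\omega)'(a;b)$, which proves (a).

(b) Dominated convergence gives $F'(a;b)=\mathbb E_\nu F_\omega'(a;b)$. So $g_{a,b}(\omega)=F'_\omega(a;b)/F'(a;b)$ has $\nu$-mean one, and it is positive and bounded by (5). Average the inequality $G_\omega(b)-G_\omega(a)\le\mathsf D(G_\omega\|F_\omega)+\ln F_\omega'(a;b)$ under $\mu$ to get
$$G(b)-G(a)-\ln F'(a;b)\le\mathbb E_\mu\mathsf D(G_\omega\|F_\omega)+\mathbb E_\mu\ln g_{a,b}.\tag{6}$$
Now apply (DV).

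(c) By homogeneity it suffices to take $a,b\in\Delta_d$. Cover $\Delta_d\times\Delta_d$ by its intersections with at most $\kappa^{4d}$ closed cubes of side $\kappa^{-2}$. The function $F'$ is a supremum of continuous difference quotients, so it is lower semicontinuous. In each cell choose a minimizer $(a_0,b_0)$ of $F'$, and put $g_{a_0,b_0}$ in $\Gamma$. For $(a,b)$ in that cell, the left side of (6) exceeds its value at $(a_0,b_0)$ by at most $2\kappa\cdot d\kappa^{-2}=1/T$, because $G$ is $\kappa$-Lipschitz. ∎

*Proof of Lemma 7.* We first reduce to $|b|\le2\kappa|a|$. If $a$ is replaced by $ra$, the right side minus the left side equals a constant plus
$$(1-\eta)^{-1}\big[\hat G(\eta ra+(1-\eta)b)-\eta\ln r\big].$$
By (5), the right derivative of the bracket is at most $\eta(2\kappa|a|/|b|-1/r)$. This is nonpositive for $r\le|b|/(2\kappa|a|)$. So when $|b|>2\kappa|a|$, scaling $a$ up until equality holds only strengthens the claim.

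For $\theta\in[0,1]$ put $c_\theta=(1-\theta)a+\theta b$. Let $f,g,\hat g$ be the restrictions of $F,G,\hat G$ to this segment. They are concave and Lipschitz. Since $c_\theta+rc_{\theta'}=(1+r)c_{(\theta+r\theta')/(1+r)}$, wherever $f$ is differentiable we have
$$F'(c_\theta;c_{\theta'})=1+(\theta'-\theta)f'(\theta).$$
Let $h=\eta\theta/2$. Using $\ln(1+v)\le v$, for almost every $\theta$,
$$g(\theta)-g(\theta-h)\le\mathsf D(G\|F)+hf'(\theta-h),$$
$$\hat g(\theta-2h)-\hat g(\theta-h)\le\mathsf D(\hat G\|F)-hf'(\theta-h).$$
By concavity, the left sides are at least $hg'(\theta)$ and $-h\hat g'(\theta-2h)$. Adding and dividing by $h$ gives
$$g'(\theta)\le\hat g'((1-\eta)\theta)+\frac{2\epsilon}{\eta\theta}.$$
Integrate over $[\theta_0,1]$ with $\theta_0=\kappa^{-3}$:
$$g(1)-g(\theta_0)\le\frac{\hat g(1-\eta)-\hat g((1-\eta)\theta_0)}{1-\eta}+\frac{6\epsilon\ln\kappa}\eta.$$
By monotonicity and (4), $g(\theta_0)\le g(0)+2\kappa^2\theta_0$. Likewise,
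$$\hat g((1-\eta)\theta_0)\ge\hat g(0)+\ln(1-(1-\eta)\theta_0)\ge\hat g(0)-2(1-\eta)\theta_0.$$
Replacing $\theta_0$ by $0$ therefore costs at most $(2\kappa^2+2)\theta_0\le4/\kappa\le1/T$. ∎

For the next lemma, consider any floored market on rounds $\sigma+1,\dots,2^k$, with the history up to time $\sigma$ fixed. Let $\Psi_t\in\mathcal V$ be $\mathcal F_t$-measurable and uniformly bounded on $\Delta_d$. The value functions for the terminal utility $\Psi_r$ are
$$U_r^r=\Psi_r,\qquad U_t^r=\mathbb E[\mathsf M_{\omega_{t+1}}U^r_{t+1}\mid\mathcal F_t].$$
Along any strategy $u$, the process $U_t^r(u_t)$ is a supermartingale. It is a martingale along the optimal strategy, which maximizes $U_t^r$ in each round.

**Lemma 10.** *Suppose that for each $\sigma<t<2^k$ there is a random $F_t\in\mathcal V$ with*
$$\mathsf D\big(U_t^{t+m(t)}\|F_t\big)+\mathsf D(\Psi_t\|F_t)\le\epsilon_t.$$
*If $b_t$ maximizes $\Psi_t$ on $\mathcal A_{\omega_t}(b_{t-1})$ for every $t>\sigma$, then*
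$$U_\sigma^{2^k}(b_\sigma)-\mathbb E\Psi_{2^k}(b_{2^k})\le2e+6e(k+1)\ln\kappa\sum_t\mathbb E\epsilon_t.$$

*Proof.* Put $\eta=1/(k+1)$ and $\gamma_t=6\eta^{-1}\ln\kappa\,\mathbb E\epsilon_t+1/T$. For a dyadic interval $(l,r]$ with $r>\sigma$, let $l'=\max\{l,\sigma\}$ and
$$R(l,r]=\mathbb E\big[U^r_{l'}(b_{l'})-\Psi_r(b_r)\big].$$
This vanishes for intervals of length one. A longer interval has a midpoint $t$ with $r=t+m(t)$. If $t\le\sigma$, then $R(l,r]=R(t,r]$.

If $t>\sigma$, let $b^*$ be the holdings at time $t$ of the strategy that starts from $b_{l'}$ and is optimal for $\Psi_r$. Then
$$R(l,r]=\mathbb E\big[U_t^r(b^*)-U_t^r(b_t)\big]+R(t,r].$$
By (A1), $\eta b_t+(1-\eta)b^*$ is attainable from $b_{l'}$. Its expected $\Psi_t$-value is therefore at most $\mathbb EU^t_{l'}(b_{l'})$. Lemma 7, with $G=U_t^r$ and $\hat G=\Psi_t$, now gives
$$R(l,r]\le(1-\eta)^{-1}R(l,t]+R(t,r]+\gamma_t.$$
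By induction on the length, $R(0,2^k]\le(1-\eta)^{-k}\sum_t\gamma_t$. Finally, $(1-\eta)^{-k}\le e$ and $2^k\le2T$. ∎

### C.2 Proof of Proposition 4

Fix $K,t_0,t_1$ and condition on $\mathcal F_{t_0}$. Put $\mathrm{kl}_t=\mathrm{KL}(\mu_t\|K(s_{t-1}))$ and $\mathcal E=\mathbb E\sum_{t_0<t\le t_1}\mathrm{kl}_t$, which we may assume finite.

Let $b_t$ be the holdings produced by steps 1–3 of $\mathcal B_{t_0}$ from $b_{t_0}=a_{t_0}$, and put $X_t=\ln(|u_t|/|b_t|)$. These steps are positively homogeneous. Hence $|a_{t_1}|\ge T^{-1}(1-1/T)^T|b_{t_1}|\ge|b_{t_1}|/(4T)$, and
$$Z_{t_1}-Z_{t_0}\le X_{t_1}-X_{t_0}+\ln(4T).\tag{7}$$

**Configurations and tests.** Let $\omega_{s,j,v}$ be the $v$-th outcome in pile $(s,j)$ of $\mathcal B_{t_0}$. A *configuration* $(n,w)$ consists of sample sizes $n(s)\in\{0,1,2,4,\dots\}$ and weights $w(s)\in\{1,2,4,\dots\}$. The weights are used only in the analysis. Given the piles, $n$ determines the plan (3). Define
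$$\xi(s)=\min\Big\{1,\frac{8w(s)}{n(s)}\Big\},\qquad p_0=0,\qquad p_{i+1}(s)=\min\{1,\ \xi(s)+\bar p_i(s)\},$$
where $\bar p_i(s)=\mathbb E_{\omega\sim K(s)}p_i(s_\omega)$. The *tests* of pile $(s,j)$ are the following functions of $\omega$, for $0\le i<2^j$:

- the function $(1+p_i(s_\omega))/(1+\bar p_i(s))$;
- for each $t<2^k$ with $m(t)=2^j$, the members of the list $\Gamma$ in Lemma 6(c), for $\nu=K(s)$ and $F_\omega=\mathsf M_\omega[(\mathsf B_K^i\Phi_{t+2^j})(s_\omega,\cdot)]$.

Each pile has at most $2T\kappa^{4d}$ tests. Each test has mean one under $K(s)$. For a fixed configuration, it depends only on piles $(s',j')$ with $j'>j$.

A signal value $s$ *fails* if $\xi(s)<1$ and some test $g$ of some pile $(s,j)$ has
$$\sum_{v\le n(s)}\ln g(\omega_{s,j,v})>w(s).$$
A configuration is *valid* if no signal value fails.

**Lemma 11.** *Let $t_0\le\sigma\le\tau\le t_1$ be stopping times such that the sample sizes $n$ do not change in rounds $\sigma<t<\tau$. Let $w$ be $\mathcal F_\sigma$-measurable, with $(n,w)$ valid at time $\sigma$. Then*
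$$\mathbb E[X_\tau-X_\sigma]\le O(L^4)\ \mathbb E\Big[1+\sum_{\sigma<t\le\tau}\big(\xi(s_{t-1})+\mathrm{kl}_t\big)\Big].$$

*Proof.* Condition on $\mathcal F_\sigma$, which fixes the plan and $\xi$, and assume $\tau>\sigma$. Freeze the market after round $\tau$ by making all later returns equal to $\mathbf 1$. Set $\Psi_t=\Phi_t(s_t,\cdot)$ for $t<\tau$, and $\Psi_t=\ln|\cdot|$ for $t\ge\tau$.

The greedy strategy of Lemma 10 can be taken equal to $b$ before $\tau$. By (A2), its final wealth is at most $\kappa|b_\tau|$. Also, by (5),
$$\mathbb E\ln|u_\tau|\le U_\sigma^{2^k}(u_\sigma)\le U_\sigma^{2^k}(b_\sigma)+X_\sigma+\ln\kappa.$$
Lemma 10 therefore gives
$$\mathbb E[X_\tau-X_\sigma]\le O(L)+O(L^2)\sum_t\mathbb E\epsilon_t.\tag{8}$$
For $t\ge\tau$, both functions in the hypothesis of Lemma 10 equal $\ln|\cdot|$, so we may take $\epsilon_t=0$. For $t<\tau$, write $m(t)=2^j$ and $r=t+2^j$, and take $F_t=(\mathsf B_K^{2^j}\Phi_r)(s_t,\cdot)$. Put
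$$Y_t=\mathbb E\Big[\mathbf 1\{t<\tau\le r\}+\sum_{t<i\le r\wedge\tau}\big(\xi(s_{i-1})+\mathrm{kl}_i\big)\ \Big|\ \mathcal F_t\Big].$$

*The true value function.* For $t\le i\le r\wedge\tau$, let $\Delta_i=\mathsf D\big(U_i^r\,\|\,(\mathsf B_K^{r-i}\Phi_r)(s_i,\cdot)\big)$. For $i<r\wedge\tau$, Lemma 6(a,b) gives $\Delta_i\le\mathrm{kl}_{i+1}+\mathbb E[\Delta_{i+1}\mid\mathcal F_i]$. The terminal value $\Delta_{r\wedge\tau}$ is zero if $r<\tau$, and at most $2\ln\kappa$ otherwise. Hence
$$\mathsf D(U_t^r\|F_t)\le2\ln\kappa\cdot Y_t.\tag{9}$$

*The empirical value function.* Let
$$\delta_i(s)=\mathsf D\big((\mathsf B_{\hat K_j}^i\Phi_r)(s,\cdot)\,\big\|\,(\mathsf B_K^i\Phi_r)(s,\cdot)\big),\qquad c=3\ln\kappa.$$
We show by induction that $\delta_i(s)\le c\ln(1+p_i(s))$ for $i\le2^j$. This holds for $i=0$. If $p_{i+1}(s)=1$, it holds at $i+1$ because $c\ln2\ge2\ln\kappa$.

Otherwise $\xi(s)<1$, and $\xi(s)/8=w(s)/n(s)\ge1/T$. By validity, every test has empirical log-mean at most $\xi(s)/8$. Lemma 6(a,c), followed by the first kind of test, gives
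$$\delta_{i+1}(s)\le c\,\mathbb E_{\hat K_j(s)}\ln(1+p_i(s_\omega))+\frac{\xi(s)}4\le c\ln(1+\bar p_i(s))+\frac{c\,\xi(s)}2.$$
The right side is at most $c\ln(1+p_{i+1}(s))$, since $p_{i+1}(s)=\bar p_i(s)+\xi(s)\le1$. This completes the induction.

*Charging the error to the real trajectory.* Let $\psi(p)=\ln\frac2{2-p}$. On $[0,1]$ it is 1-Lipschitz and satisfies $p/2\le\psi(p)\le1$. Apply (DV) to $g(\omega)=2-p_{r-i-1}(s_\omega)$. For $t\le i<r\wedge\tau$, this gives
$$\psi(p_{r-i}(s_i))\le\xi(s_i)+\psi(\bar p_{r-i-1}(s_i))\le\xi(s_i)+\mathrm{kl}_{i+1}+\mathbb E\big[\psi(p_{r-i-1}(s_{i+1}))\mid\mathcal F_i\big].$$
Iterating, and using $\psi(p_0)=0$, yields $\psi(p_{2^j}(s_t))\le Y_t$. Therefore
$$\mathsf D(\Psi_t\|F_t)=\delta_{2^j}(s_t)\le c\,p_{2^j}(s_t)\le6\ln\kappa\cdot Y_t.\tag{10}$$

By (9) and (10), we may take $\epsilon_t=8\ln\kappa\cdot Y_t$. The intervals $(t,t+m(t)]$ with a common value of $m(t)$ are disjoint, so each round lies in at most $k$ of these intervals. Substituting into (8) proves the lemma. ∎

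**Choosing the weights.** Start from $w\equiv1$. Whenever $n$ changes, repeat the following until the configuration is valid: double $w(s)$ for the smallest failing $s$. A failure requires $8w(s)<n(s)\le2^k$, so each weight doubles at most $k$ times and the procedure terminates. Let $w^*$ be the weights at time $t_1$.

**Lemma 12.** $\mathbb E\sum_sw^*(s)\le O(SdL^2)+2\mathcal E$.

*Proof.* Each $n(s)$ advances at most $k+1$ times. So the procedure passes through a chain of at most $\ell=1+S(2k+1)$ configurations. Each is obtained from its predecessor by advancing one of $2S$ coordinates, so there are at most $(2S+1)^\ell$ possible chains.

A *record* consists of a chain and, for each $s$, either nothing or a witness. A witness specifies a configuration in the chain, an index $j_s$, and the index of a test $g_s$ of pile $(s,j_s)$ in that configuration. The number $N$ of records satisfies
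$$\ln N\le\ell\ln(2S+1)+S\ln(1+2\ell kT\kappa^{4d})=O(SdL^2).$$

Let $\mathbb P_K$ be the law of the Markov market with kernel $K$ started at $s_{t_0}$. Generate it from an infinite array of independent outcomes $\omega_{s,j,v}\sim K(s)$, reading the next entry of the appropriate pile in each round. For a fixed record, define a function of the array by
$$W=\prod_{s\text{ with a witness}}\ \prod_{v\le n_s}g_s(\omega_{s,j_s,v}),$$
where $n_s$ is the sample size of $s$ in its witness configuration.

Integrate out the piles with $j=0$, then those with $j=1$, and so on. At stage $j$, the only remaining factors that involve these piles are those with $j_s=j$. Given the piles of larger index, they are independent and have mean one. Hence $\mathbb EW=1$.

Now take the record whose chain is the realized one and whose witnesses are the tests that caused the last doubling of each weight. For it, $\ln W\ge\frac12\sum_s(w^*(s)-1)$. Summing over all records gives
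$$\mathbb E_{\mathbb P_K}\exp\Big(\tfrac12\sum_s(w^*(s)-1)\Big)\le N.$$
The weights $w^*$ are a fixed bounded function of the observed outcomes. By the chain rule, the KL divergence of their true law from $\mathbb P_K$ is $\mathcal E$. Applying (DV) finishes the proof. ∎

**Combining the bounds.** Let $\xi_t$ be the function $\xi$ in force at time $t$. Consider the $v$-th round $t>t_0$ with $s_{t-1}=s$. If $v>k$, then $n(s)\ge v/(4k)$ at time $t-1$. In all cases, therefore, $\xi_{t-1}(s)\le32k\,w^*(s)/v$. Summing over $v$ and $s$ and using Lemma 12,
$$\mathbb E\sum_{t_0<t\le t_1}\xi_{t-1}(s_{t-1})\le O(L^2)\,\mathbb E\sum_sw^*(s)\le O(SdL^4+L^2\mathcal E).$$
The changes of $n$ cut $(t_0,t_1]$ into at most $1+S(k+1)$ pieces. Applying Lemma 11 to each gives $\mathbb E[X_{t_1}-X_{t_0}]\le O(SdL^8+L^6\mathcal E)$. Together with (7), this proves Proposition 4. ∎

### C.3 Proof of Theorem 3

By Lemma 8 it suffices to bound $\mathbb EZ_T$. We have $Z_0=0$, and (A2) gives $Z_T\le T\ln\kappa$. This proves the last claim.

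For the main bound we use a greedy partition, as in the interval-to-dynamic reduction of Zhang et al. Cut $[T]$ into consecutive maximal intervals $I_1,\dots,I_R$ satisfying
$$|I|\Big(\sum_{t:\ t-1,t\in I}J_t\Big)^2\le Sd.$$

**Regret on one interval.** Let $\bar K=|I|^{-1}\sum_{t\in I}K_t$, and write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The inequality $H^2\le\mathrm{KL}$ and the triangle inequality give $H\le2\,\mathrm{JS}$. The triangle inequality and the convexity of $H^2$ then give $H^2(K_t(s),\bar K(s))\le4Sd/|I|$ for all $t\in I$ and all $s$. Since $K_t(s)\le T\bar K(s)$, Lemma 13 yields
$$\sum_{t\in I}\mathrm{KL}\big(\mu_t\|\bar K(s_{t-1})\big)\le O(L)\Big(Sd+\sum_{t\in I}\mathrm{KL}\big(\mu_t\|K_t(s_{t-1})\big)\Big).$$
Apply Proposition 4 with $\bar K$ on each interval and sum. The result is
$$\mathbb EZ_T\le O(RSdL^8+L^7\mathcal E_T).$$

**Number of intervals.** For $i<R$, let $\Sigma_i=\{t:t-1\in I_i\}$. These sets are disjoint, and maximality gives $2|I_i|(\sum_{t\in\Sigma_i}J_t)^2>Sd$. Hence
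$$(Sd/2)^{q/2}\le|I_i|^{q/2}\sum_{t\in\Sigma_i}J_t^q.$$
For $q>0$ this uses the subadditivity of $v\mapsto v^q$, and for $q=0$ it holds because some $J_t$ is positive. Raise both sides to the power $2/(q+2)$, sum over $i$ and apply Hölder's inequality:
$$R-1\le\big(2T/(Sd)\big)^{\frac q{q+2}}P_{T,q}^{\frac2{q+2}}.$$
Substituting this bound proves the theorem. ∎

### C.4 Proof of Corollary 5

For each integer $m\ge1$ with $m^p\le T$, run a copy of the algorithm whose signal is the cell of $z_t$ in a grid of side $1/m$. Splitting the initial wealth equally among the copies costs at most $\ln T$.

For a given $m$, let $K(s)=\nu_z$, where $z$ is the center of cell $s$. Then $P_{T,q}=0$ and $\mathcal E_T\le MTm^{-2\beta}$, so that copy has regret $\widetilde O(dm^p+MTm^{-2\beta})$. Take $m=\lceil(MT/d)^{1/(p+2\beta)}\rceil$. If $m^p>T$, the claimed bound already follows from the $O(TL)$ guarantee of any copy. ∎

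## Appendix D. Technical Lemmas

The following is a variant of standard comparisons between KL divergence and Hellinger distance under a bounded density ratio. Foster et al. (2021) use similar changes of measure.

**Lemma 13.** *Let $\mu,\nu,\bar\nu$ be laws with $\nu\le T\bar\nu$, and let $c=2+\ln T$. Then*
$$\mathrm{KL}(\mu\|\bar\nu)\le(1+c)\,\mathrm{KL}(\mu\|\nu)+4c\,H^2(\nu,\bar\nu).$$

*Proof.* Assume $\mathrm{KL}(\mu\|\nu)<\infty$, and let $g=(d\nu/d\bar\nu)^{1/c}$. Then $0\le g\le e$, and $\mathbb E_{\bar\nu}g^2\le1$ by Jensen's inequality. Write $\sqrt{d\nu/d\bar\nu}=1+h$, so that $\mathbb E_{\bar\nu}h^2=H^2(\nu,\bar\nu)$. Using $2(g-1)h\le\frac12(g-1)^2+2h^2$,
$$\mathbb E_\nu(g-1)=\mathbb E_{\bar\nu}\big[(g-1)(1+h)^2\big]\le\tfrac12\mathbb E_{\bar\nu}(g^2-1)+(1+e)\,\mathbb E_{\bar\nu}h^2\le4H^2(\nu,\bar\nu).$$
By (DV), $\mathbb E_\mu\ln g\le\mathrm{KL}(\mu\|\nu)+4H^2(\nu,\bar\nu)$. The lemma follows from the identity $\mathrm{KL}(\mu\|\bar\nu)=\mathrm{KL}(\mu\|\nu)+c\,\mathbb E_\mu\ln g$. ∎
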